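\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\bs}{\boldsymbol}
\newcommand{\I}{\mathrm{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}

\title{A short proof that GMRES with semiconvergent splitting preconditioning\\ solves consistent singular linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morikuni proved that the generalized minimal residual (GMRES) method, preconditioned by a fixed number of steps of a matrix splitting iteration, solves every consistent square linear system without breakdown in exact arithmetic, provided that the iteration matrix is semiconvergent.
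We prove this theorem from one matrix identity and a dimension count.
The proof needs no eigenvalues, no Jordan canonical form, and no earlier convergence theorem for GMRES.
It does not require the preconditioner to be shown nonsingular, and it covers both right and left preconditioning.
\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the linear system
\begin{equation}\label{eq:sys}
A\bs{x}=\bs{b},\qquad A\in\mathbb{R}^{n\times n},\quad \bs{b}\in\R(A),
\end{equation}
in which the rank of $A$ is arbitrary.
Here, $\R(\cdot)$ and $\N(\cdot)$ denote the range and the null space, and $\|\cdot\|$ will denote the Euclidean norm.
Arithmetic is exact throughout.

The GMRES method \cite{SS} always solves \eqref{eq:sys} when $A$ is nonsingular, but for singular $A$ it can break down first.
Brown and Walker \cite[Theorem 2.6]{BW} showed that this does not happen if $A$ is a group (GP) matrix, i.e., if $\R(A)\cap\N(A)=\{\bs{0}\}$.
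See \cite{HS}, \cite{GGLN}, \cite{MH}, \cite{MR} for other treatments and for the converse.

Preconditioning can remove this restriction on $A$.
Take a splitting $A=M-N$ with $M$ nonsingular, and call the iteration matrix $H=M^{-1}N$ \emph{semiconvergent} if $\lim_{i\to\infty}H^i$ exists.
Extending work with Hayami on the normal equations \cite{MH}, Morikuni \cite[Theorem 2.4]{M} proved that if $H$ is semiconvergent, then GMRES preconditioned by $\ell$ steps of the splitting iteration solves \eqref{eq:sys} without breakdown, for every initial iterate and every $\ell\ge1$.

The proof in \cite{M}, which is the only one we know in the literature, has four parts.
It quotes the spectral characterization of semiconvergent matrices due to Hensel and Oldenburger.
It deduces from the Jordan canonical form of $H$ that the preconditioner is nonsingular.
It deduces from the same form that $\I-H^\ell$ is a GP matrix.
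Finally, it quotes the convergence theorem for GP matrices in the version of \cite[Theorem 2.2]{MH}.

We work instead with the definition of semiconvergence.
It shows at once that repeated splitting steps drive every residual in $\R(A)$ to zero.
A residual annihilated by the preconditioned matrix is left unchanged by each cycle of $\ell$ steps, and so it must be zero already.
A dimension count then finishes the proof.

Both devices are classical.
Showing that a fixed vector vanishes by applying powers of the operator is familiar from the mean ergodic theorem \cite[Chapter VIII]{Y}.
The dimension count is the usual reason for the finite termination of Krylov subspace methods \cite{SS}, \cite{BW}, \cite{IM}, and the restriction to $\R(A)$ appears in \cite{BW}, \cite{HS}, \cite{MR}.
Our contribution is to connect them through the identity \eqref{eq:key} below, which makes the spectral theory unnecessary.
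No result from these references is assumed in the proofs.

Section \ref{sec:main} describes the method, proves the theorem, and draws some consequences.
Section \ref{sec:conc} summarizes the paper.
The spectral bound and the theorem on flexible GMRES in \cite{M} are separate results and are not treated here.

\section{GMRES with a fixed number of splitting steps}\label{sec:main}
Fix $\ell\ge1$.
Given $\bs{v}$, the preconditioner performs $\ell$ steps of $\bs{z}^{(i+1)}=H\bs{z}^{(i)}+M^{-1}\bs{v}$, starting from $\bs{z}^{(0)}=\bs{0}$ or from any other vector in $\N(H)$.
It returns $\bs{z}^{(\ell)}=C\bs{v}$, where
\[
C=\sum_{i=0}^{\ell-1}H^iM^{-1}.
\]
Let $B=AC$ be the preconditioned matrix.
For an initial iterate $\bs{x}_0$, put $\bs{r}_0=\bs{b}-A\bs{x}_0$ and $\K_k=\spn\{\bs{r}_0,B\bs{r}_0,\dots,B^{k-1}\bs{r}_0\}$.
The $k$th iterate of right-preconditioned GMRES is $\bs{x}_k=\bs{x}_0+C\bs{u}_k$, where $\bs{u}_k\in\K_k$ is chosen so that
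\begin{equation}\label{eq:min}
\|\bs{b}-A\bs{x}_k\|=\min_{\bs{u}\in\K_k}\|\bs{r}_0-B\bs{u}\|.
\end{equation}
This is the method of \cite[Algorithm 2.1]{M}, where the minimum is computed in the Arnoldi basis of $\K_k$.

As in \cite{BW}, \cite{M}, a \emph{breakdown} at step $k$ means that $\dim B\K_k<\dim\K_k$ or $\dim\K_k<k$.
Thus, the method \emph{determines a solution without breakdown} at step $m\ge0$ if
\begin{equation}\label{eq:goal}
\dim B\K_k=\dim\K_k=k\quad(1\le k\le m)\qquad\text{and}\qquad A\bs{x}_m=\bs{b}.
\end{equation}

Since $A=M(\I-H)$, the sum in $CA$ telescopes to $CA=\I-H^\ell$.
Hence $(\I-B)A=A(\I-CA)=AH^\ell$, and repeating this gives
\begin{equation}\label{eq:key}
(\I-B)^jA=AH^{j\ell}=M\bigl(H^{j\ell}-H^{j\ell+1}\bigr),\qquad j\ge0.
\end{equation}

\begin{lemma}\label{lem:inj}
If $H$ is semiconvergent, then $B$ is one-to-one on $\R(A)$.
\end{lemma}
\begin{proof}
Let $\bs{v}=A\bs{y}$ satisfy $B\bs{v}=\bs{0}$.
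By \eqref{eq:key},
\[
\bs{v}=(\I-B)^j\bs{v}=M\bigl(H^{j\ell}-H^{j\ell+1}\bigr)\bs{y}\qquad\text{for all } j.
\]
The two powers of $H$ have the same limit as $j\to\infty$, so $\bs{v}=\bs{0}$.
\end{proof}

\begin{theorem}[{Morikuni \cite[Theorem 2.4]{M}}]\label{th:main}
Let $H$ be semiconvergent.
For every $\bs{b}\in\R(A)$, $\bs{x}_0\in\mathbb{R}^n$, and $\ell\ge1$, GMRES right-preconditioned by $\ell$ splitting steps determines a solution of $A\bs{x}=\bs{b}$ without breakdown at some step $m\le\rank A$.
\end{theorem}
\begin{proof}
If $\bs{r}_0=\bs{0}$, take $m=0$.
Otherwise, let $m$ be the largest integer for which $\bs{r}_0,B\bs{r}_0,\dots,B^{m-1}\bs{r}_0$ are linearly independent.
These vectors lie in $\R(A)$, because $\bs{b}\in\R(A)$ and $B=AC$.
Hence $m\le\rank A$, and Lemma \ref{lem:inj} gives $\dim B\K_k=\dim\K_k=k$ for $1\le k\le m$.

By the maximality of $m$, we have $B^m\bs{r}_0\in\K_m$, so $B\K_m\subseteq\K_m$.
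These two spaces have the same dimension and therefore coincide.
In particular, $\bs{r}_0\in B\K_m$, and the minimum in \eqref{eq:min} is zero for $k=m$.
This proves \eqref{eq:goal}.
\end{proof}

The proof of the theorem is now complete, and what follows is supplementary.
Although the algorithm in \cite{M} is preconditioned from the right, the argument there is written for the system preconditioned from the left.
That version follows from the one above.

\begin{corollary}\label{cor:left}
Let $H$ be semiconvergent.
For every $\bs{b}\in\R(A)$, $\bs{x}_0\in\mathbb{R}^n$, and $\ell\ge1$, GMRES applied to $CA\bs{x}=C\bs{b}$ determines a solution of $A\bs{x}=\bs{b}$ without breakdown at the same step $m$ as in Theorem \ref{th:main}.
\end{corollary}
\begin{proof}
Since $(CA)^iC=CB^i$, the $k$th Krylov subspace of this method is $C\K_k$, and its image under $CA$ is $CB\K_k$.
By Lemma \ref{lem:inj}, $AC$ is one-to-one on $\R(A)$, and hence so is $C$.
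As $\K_k$ and $B\K_k$ lie in $\R(A)$, \eqref{eq:goal} shows that $C\K_k$ and $CB\K_k$ both have dimension $k$ for $1\le k\le m$.
Thus, there is no breakdown up to step $m$.

The $m$th iterate $\hat{\bs{x}}_m$ minimizes $\|C(\bs{b}-A\bs{x})\|$ over $\bs{x}_0+C\K_m$, which contains the solution $\bs{x}_m$.
Hence $C(\bs{b}-A\hat{\bs{x}}_m)=\bs{0}$.
Since $\bs{b}-A\hat{\bs{x}}_m\in\R(A)$, we obtain $A\hat{\bs{x}}_m=\bs{b}$.
\end{proof}

We did not use the fact that $C$ is nonsingular on all of $\mathbb{R}^n$ when $H$ is semiconvergent \cite[Lemma 2.2]{M}, but it can be checked in the same way.
Suppose that $\sum_{i=0}^{\ell-1}H^i\bs{w}=\bs{0}$.
Multiplying by $\I-H$ gives $H^\ell\bs{w}=\bs{w}$, so $\bs{w}-H\bs{w}=(H^{j\ell}-H^{j\ell+1})\bs{w}\to\bs{0}$ as $j\to\infty$.
Hence $H\bs{w}=\bs{w}$, the sum equals $\ell\bs{w}$, and $\bs{w}=\bs{0}$.

\subsection{Residual bound and a weaker hypothesis}
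Let $A\bs{x}_*=\bs{b}$.
Running the splitting iteration alone on \eqref{eq:sys} for $j\ell$ steps from $\bs{x}_0$ leaves the residual
\[
\bs{s}_j=AH^{j\ell}(\bs{x}_*-\bs{x}_0)=(\I-B)^j\bs{r}_0,
\]
where the second equality is \eqref{eq:key}.
The inequality below is the standard comparison of GMRES with a stationary iteration.
The second assertion shows that convergence is needed only for the data at hand.

\begin{proposition}\label{prop:bound}
Fix $\bs{b}\in\R(A)$, $\bs{x}_0\in\mathbb{R}^n$, and $\ell\ge1$, and do not assume that $H$ is semiconvergent.
Then, every iterate defined by \eqref{eq:min} satisfies $\|\bs{b}-A\bs{x}_k\|\le\|\bs{s}_k\|$.
If $\bs{s}_j\to\bs{0}$ as $j\to\infty$, then \eqref{eq:goal} holds for some $m\le\rank A$.
\end{proposition}
\begin{proof}
The vector $\bs{u}=\sum_{i=0}^{k-1}(\I-B)^i\bs{r}_0$ belongs to $\K_k$ and satisfies $\bs{r}_0-B\bs{u}=\bs{s}_k$.
This gives the inequality.

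Now assume $\bs{s}_j\to\bs{0}$.
Any $\bs{v}\in\K_k$ has the form $p(B)\bs{r}_0$ for a polynomial $p$.
If $B\bs{v}=\bs{0}$, then $\bs{v}=(\I-B)^j\bs{v}=p(B)\bs{s}_j\to\bs{0}$.
Hence $B$ is one-to-one on each $\K_k$.
This is the only consequence of Lemma \ref{lem:inj} used in the proof of Theorem \ref{th:main}, so that proof applies unchanged.
\end{proof}

\section{Conclusions}\label{sec:conc}
For a semiconvergent splitting, the identity $(\I-AC)^jA=AH^{j\ell}$ shows that the preconditioned matrix is one-to-one on $\R(A)$.
A dimension count then shows that GMRES with a fixed number of splitting steps solves every consistent system without breakdown in at most $\rank A$ iterations.
This recovers Morikuni's theorem in full, for right and left preconditioning, without spectral arguments.

\end{document}
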